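\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Forms}{\mathcal{L}}
\newcommand{\BWin}{\mathrm{BWin}}
\newcommand{\mon}[1]{\langle #1\rangle_\N}
\newcommand{\itv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Zero}{\textup{\textsc{Zero}}}
\newcommand{\Probe}{\textup{\textsc{Probe}}}
\newcommand{\Nonzero}{\textup{\textsc{Nonzero}}}
\newcommand{\Rep}{\textup{\textsc{Repeat}}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\dec}{\operatorname{dec}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Complexity of Robot Games against a Blind Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

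\begin{abstract}
In a robot game on $\Z^m$, a reacher and an opponent take turns translating a point by vectors from two finite sets, and the reacher tries to bring it to the origin.
We ask whether the opponent can prevent this blindly, with one infinite sequence of moves that works against all replies.
We show that, in every dimension, the initial vectors from which he can do so form an effectively semilinear set.
With integers written in binary, the problem is PSPACE-complete in each fixed dimension, already on the integer line, and EXPSPACE-complete when the dimension is part of the input.
\end{abstract}

\section{Introduction}

A robot game \cite{DR13} is given by two finite sets of vectors of $\Z^m$, one for the reacher and one for the opponent.
The players alternately add one of their vectors to $m$ counters, and the reacher wants all counters to be zero after one of his moves.

Arul and Reichert \cite{AR13} determine the complexity of these games on the integer line.
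If the opponent has a single move, the problem is NP-complete: only the number of times each move is used matters, so the game is an integer linear program.
With an arbitrary opponent, the problem is EXPTIME-complete.
Between these two results the opponent gains two abilities: he has a choice of moves, and he can react to the reacher.
We ask what happens when he has only the first.

Such an opponent is \emph{blind}.
He knows the game and the initial vector, but observes nothing afterwards.
His strategy is thus an infinite sequence of moves, and it must work whatever the reacher does.
As in the one-player case, the outcome of the $n$-th round is given by an integer linear program.
The order of the opponent's moves still matters, because the programs of all rounds must be infeasible.
The same question can be put from the reacher's side: is there a number $\lambda$ such that he wins when the opponent announces each move $\lambda$ rounds ahead?

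We answer these questions in all dimensions. Integers are written in binary throughout.
\begin{itemize}
\item The set of initial vectors from which a blind opponent wins is effectively semilinear, and he can always use an ultimately periodic sequence (Theorem~\ref{thm:upper}).
\item Deciding whether he wins from a given vector is EXPSPACE-complete (Theorem~\ref{thm:expspace}). It is PSPACE-complete in every fixed dimension $m\ge1$ (Theorem~\ref{thm:pspace}).
\item If some lookahead lets the reacher win, then a doubly exponential one does, and an exponential one in fixed dimension. Both orders of growth are necessary (Theorem~\ref{thm:lookahead}).
\end{itemize}

Decidability is not to be taken for granted, because neighbouring problems with control states are undecidable.
Our problem is a universality problem for nondeterministic automata on infinite words with weights in $\Z^m$ and a single state.
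Halava, Harju, Niskanen and Potapov prove that universality is undecidable with weights in $\Z$ and five states \cite{HHNP14}, and later three states \cite{HHNP23}.
We obtain decidability for one state and any number of weights (Corollary~\ref{cor:automata}).
Guha, Jecker, Lehtinen and Zimmermann \cite{GJLZ22} show that one cannot decide whether a weighted graph has an infinite path whose accumulated weight stays in a given semilinear set.
The existence of a sufficient lookahead is decidable for $\omega$-regular games \cite{HKT12,KZ16}, but not for context-free ones \cite{FLZ11}.
Work on ordinary robot games beyond dimension one has also been directed at undecidability \cite{NPR20}; we make no use of it.
We know of no earlier study of robot games with a blind opponent or with lookahead.

For the upper bounds, we view the opponent's sequence as a lattice walk that must avoid a finitely generated monoid.
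Membership in the monoid depends only on a residue class and on the distances to the nearby facets of its cone.
This replaces the bound on the Frobenius problem used in \cite{AR13}, and it allows us to find a repeatable factor in every long walk.
The induction that finds this factor is in the style of Rackoff \cite{Rac78} and of the termination bounds for faulty channel and counter machines \cite{BMOSW08,Ham19}.
Ours runs over the rank of the nearby facets, since their number can be exponential.

For the EXPSPACE lower bound, we use Lipton's repeated squaring \cite{Lip76}.
The difficulty is to let the opponent certify that a large counter is \emph{not} zero.
We build a monoid with polynomially many generators whose faces test divisibility by exponentially many integers, and the opponent walks to a face on which the test fails.
Large families of divisibility tests were used for one-counter systems in \cite{GHOW10,Hun14}.

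\section{Definitions}

We write $\itv{a}{b}$ for an interval of integers, $\|z\|$ for the maximum norm, and $\mon{A}$ for the set of linear combinations of elements of $A$ with coefficients in $\N$.
A subset of $\Z^m$ is \emph{semilinear} if it is a finite union of sets $z+\mon{A}$ with $A$ finite.
These are the sets definable in Presburger arithmetic, and the translation is effective \cite{GS66}.

A \emph{robot game} in dimension $m$ is a pair $(U,V)$ of finite non-empty subsets of $\Z^m$.
In each round, the opponent adds a move $v\in V$ to the counters, and then the reacher adds a move $u\in U$.
A \emph{schedule} is an infinite word $v_1v_2\dots$ over $V$.
Given an initial vector $x$, the reacher \emph{beats} this schedule \emph{in round} $n\ge0$ if there are $u_1,\dots,u_n\in U$ such that
\[x+(v_1+u_1)+\dots+(v_n+u_n)=0.\]
He beats it \emph{by round} $n$ if he does so in some round $n'\le n$.
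A schedule that he never beats is \emph{safe}.
We write $\BWin(U,V)$ for the set of initial vectors from which no schedule is safe.
The \emph{blind opponent problem} asks, given $U$, $V$ and $x$, whether $x\in\BWin(U,V)$.

A reacher strategy with \emph{lookahead} $\lambda\in\N$ chooses $u_n$ as a function of $v_1\dots v_{n+\lambda}$.
It \emph{wins} from $x$ if, for every schedule, the moves it chooses satisfy the equation above for some $n$.
Lookahead $0$ gives the ordinary robot game.

For example, let $U=\{-2,-3\}$ and $V=\{0,-2\}$.
In the ordinary game the opponent wins from every $x\neq0$: he plays $-2$ when the counter is $2$ or $3$, and $0$ otherwise.
Now fix a schedule.
The total amounts that can be subtracted in $n$ rounds form an interval of $n+1$ integers, whose lower end grows by $2$ or $4$ in each round.
For $n=3$ the lower end is at most $12$, and from then on consecutive intervals leave no gap.
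Hence $\BWin(U,V)$ contains every $x\ge12$.

\begin{proposition}\label{prop:look}
We have $x\in\BWin(U,V)$ if, and only if, the reacher wins from $x$ with some lookahead.
If he beats every schedule by round $\Theta$, then lookahead $\Theta$ is enough.
\end{proposition}

\begin{proof}
A winning strategy beats every schedule.
Conversely, if every schedule is beaten, then K\"onig's lemma gives a $\Theta$ such that every schedule is beaten by round $\Theta$.
With lookahead $\Theta$, the reacher knows $v_1\dots v_\Theta$ before his first move and can plan the whole play.
\end{proof}

Let $A$ and $B$ be finite non-empty subsets of $\Z^d$.
A \emph{walk} is a finite or infinite sequence of points $p_0,p_1,\dots$ of $\Z^d$ whose \emph{steps} $p_{n+1}-p_n$ belong to $B$.
It is \emph{avoiding} if none of its points is in $\mon{A}$.

\begin{proposition}\label{prop:walk}
Let $d=m+1$, $A=\{(1,-u)\mid u\in U\}$ and $B=\{(1,v)\mid v\in V\}$.
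Let $p_0,p_1,\dots$ be the walk from $p_0=(0,x)$ with steps $(1,v_1),(1,v_2),\dots$.
The reacher beats $v_1v_2\dots$ from $x$ in round $n$ if, and only if, $p_n\in\mon{A}$.
\end{proposition}

\begin{proof}
We have $p_n=(n,x+v_1+\dots+v_n)$.
Because of the first coordinate, a decomposition of $p_n$ over $A$ has exactly $n$ terms.
\end{proof}

\section{Solving robot games against a blind opponent}

In this section we decide from which points an infinite avoiding walk starts.
We first describe the monoid $\mon{A}$, then we show how to pump long walks, and finally we return to games.

\subsection{A substitute for the Frobenius bound}

Fix finite non-empty sets $A,B\subseteq\Z^d$, and let $K\ge2$ bound the norm of their elements.
Let $Q=\mon{A}$, and let $C$ be the cone of nonnegative real combinations of elements of $A$.
Let $\mu$ be the product of the absolute values of the nonzero minors of the matrix whose columns are the elements of $A$.
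We set
\[H=d!\,K^d,\qquad \Delta=dHK,\qquad c=\mu|A|\Delta .\]
Let $\Forms$ be the set of linear forms with coefficients in $\itv{-H}{H}$ that are nonnegative on $A$.
Note that $|\ell(z)|\le\Delta$ for all $\ell\in\Forms$ and $z\in A\cup B$.

We use the fundamental theorem of linear inequalities \cite[Theorem~7.1]{Sch86}.
Let $z$ be a vector, and let $\rho$ be the rank of $A\cup\{z\}$.
Then either $z$ is a nonnegative combination of linearly independent elements of $A$, or some linear form is nonnegative on $A$, negative at $z$, and zero on $\rho-1$ linearly independent elements of $A$.

In the second case, choose $\rho$ coordinates onto which the span of $A\cup\{z\}$ projects bijectively.
On this span, the form is a positive multiple of a form in these coordinates whose coefficients are, up to sign, minors of order $\rho-1$ of the $\rho-1$ vectors.
We can therefore take it in $\Forms$.
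In the first case, if $z$ is integral, Cramer's rule shows that $\mu$ times each coefficient is an integer.
Thus
\begin{equation}\label{eq:cone}
C=\{z\mid \ell(z)\ge0\text{ for all }\ell\in\Forms\}
\qquad\text{and}\qquad C\cap\mu\Z^d\subseteq Q .
\end{equation}

The next lemma is a quantitative form of a standard decomposition of finitely generated monoids; see \cite{Kho92} for related statements.

\begin{lemma}\label{lem:frob}
Let $z\in Q$, and let $z'\in\Z^d$ be congruent to $z$ modulo $\mu$.
If $\ell(z')\ge\min(\ell(z),c)$ for all $\ell\in\Forms$, then $z'\in Q$.
\end{lemma}

\begin{proof}
Write $z=\sum_{a\in A}y_a a$ with $y_a\in\N$, and let $f=\sum_{a\in A}(y_a\bmod\mu)\,a\in Q$.
Every $\ell\in\Forms$ satisfies $\ell(f)\le\ell(z)$ and $\ell(f)\le c$, hence $\ell(z'-f)\ge0$.
Moreover $z'-f\in\mu\Z^d$.
By \eqref{eq:cone}, $z'-f\in Q$, so $z'\in Q$.
\end{proof}

\subsection{Loops in long walks}

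Consider a walk $p_0,p_1,\dots$ and an interval $I$ of its indices.
A form $\ell\in\Forms$ is \emph{active} on $I$ if $\ell(p_n)<c$ for some $n\in I$.
A \emph{loop} is a pair of indices $i<j$ such that $p_i\equiv p_j\pmod\mu$ and $\ell(p_i)=\ell(p_j)$ for every form $\ell$ that is active on $\itv{i}{j}$.
The points $p_i$ and $p_j$ need not be equal.

\begin{lemma}\label{lem:pump}
Let $(i,j)$ be a loop of an avoiding walk.
The walk that follows it up to $p_j$, and then repeats forever the steps from $p_i$ to $p_j$, is avoiding.
\end{lemma}

\begin{proof}
Each new point has the form $z=p_n+e(p_j-p_i)$ with $n\in\itv{i}{j}$ and $e\ge1$.
It is congruent to $p_n$ modulo $\mu$.
If $\ell$ is active on $\itv{i}{j}$, then $\ell(p_n)=\ell(z)$; otherwise $\ell(p_n)\ge c$.
So $z\in Q$ would imply $p_n\in Q$, by Lemma~\ref{lem:frob}.
\end{proof}

We define
\[G=(2H+1)^d+\mu^d+c+\Delta,\qquad T_\rho=G^{(4d)^\rho}\quad(0\le\rho\le d),\qquad T=T_d .\]
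These numbers do not depend on the starting point of the walk.

\begin{lemma}\label{lem:loop}
Every walk with $T$ points, all of them in $C$, has a loop.
\end{lemma}

\begin{proof}
The \emph{rank} of an interval is the dimension of the space spanned by the forms that are active on it. It is at most $d$.
We prove by induction on $\rho$ that every interval $I$ with $T_\rho$ indices and rank at most $\rho$ contains a loop.

If $\rho=0$, only the zero form is active.
As $T_0>\mu^d$, two of the points are congruent modulo $\mu$, and they give a loop.

Let $\rho\ge1$, and call \emph{window} a subinterval of $I$ with $T_{\rho-1}$ indices.
If some window has rank less than $\rho$, the induction hypothesis applies.
Otherwise, the active forms of every window span the same space $E$ as the active forms of $I$, and $E$ has dimension $\rho$.

For each $n\in I$, choose a window that contains $n$, and a basis $\ell_1,\dots,\ell_\rho$ of $E$ made of forms that are active on this window.
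Each of these forms is below $c$ somewhere in the window and changes by at most $\Delta$ per step.
Since $p_n\in C$, we get
\[0\le \ell_s(p_n)<c+\Delta T_{\rho-1}\le G\,T_{\rho-1}\qquad(1\le s\le\rho).\]
Label $n$ with the residue of $p_n$ modulo $\mu$, the chosen basis, and the values $\ell_s(p_n)$.
As $\mu^d<G$ and $|\Forms|\le G$, the number of possible labels is less than
\[G\,(G^2\,T_{\rho-1})^\rho\le T_{\rho-1}^{\,3d+1}\le T_\rho .\]
So two indices $i<j$ have the same label.
Then $p_i\equiv p_j\pmod\mu$, and every form of $E$ takes the same value at $p_i$ and $p_j$.
All forms that are active on $\itv{i}{j}$ belong to $E$, hence $(i,j)$ is a loop.
\end{proof}

It remains to treat walks that have points outside $C$.
Let $\Forms^+$ be the set of forms of $\Forms$ that are strictly positive on every element of $B$, and let
\[R=\{z\in\Z^d\mid \ell(z)\ge0\text{ for all }\ell\in\Forms^+\}.\]
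We have $Q\subseteq R$, and a walk that enters $R$ never leaves it.
Let $Y$ be the set of points of $R$ from which an avoiding walk with $T$ points starts.

\begin{proposition}\label{prop:char}
For $p\in\Z^d$, the following are equivalent.
\begin{enumerate}
\item[(a)] An infinite avoiding walk starts at $p$.
\item[(b)] An avoiding walk with $T+dH\|p\|$ points starts at $p$.
\item[(c)] Either $p\in Y$, or there are $p'\in(p+\mon{B})\setminus R$ and $b\in B$ such that $p'+b\in Y$.
\item[(d)] An infinite avoiding walk with an ultimately periodic sequence of steps starts at $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (d) implies (a), and (a) implies (b).

Assume (b).
Each form of $\Forms^+$ is at least $-dH\|p\|$ at $p$ and gains at least $1$ per step.
The walk is therefore in $R$ after at most $dH\|p\|$ steps.
Its first point in $R$ belongs to $Y$, which gives (c).

Assume (c).
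In the second alternative, a walk from $p$ to $p'$ has no point in $R$, so it is avoiding.
It is thus enough to prove (d) for $p\in Y$.
Take an avoiding walk with $T$ points from $p$. All its points are in $R$.
If they are all in $C$, Lemmas~\ref{lem:loop} and~\ref{lem:pump} give (d).
Otherwise, $\ell(p_n)<0$ for some index $n$ and some $\ell\in\Forms$.
As $p_n\in R$, this form is not in $\Forms^+$, so $\ell(b)\le0$ for some $b\in B$.
From $p_n$ we repeat the step $b$ forever.
The form $\ell$ stays negative, and the walk never meets $Q$.
\end{proof}

\subsection{The algorithm}

We apply these results to the sets $A$ and $B$ of Proposition~\ref{prop:walk}.
To look for a safe schedule from $x$, the algorithm guesses a walk with $T+dH\|x\|$ points from $(0,x)$.
It stores only the current point $(n,y)$, and checks that no family $(a_u)_{u\in U}$ in $\itv{0}{n}$ satisfies $\sum_u a_u=n$ and $y+\sum_u a_u u=0$.

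\begin{theorem}\label{thm:upper}
Let $(U,V)$ be a robot game in any dimension.
\begin{enumerate}
\item The set $\BWin(U,V)$ and its complement are effectively semilinear.
\item From $x\in\BWin(U,V)$, the reacher beats every schedule by round $T+dH\|x\|$.
From any other $x$, some ultimately periodic schedule is safe.
\item The blind opponent problem is in EXPSPACE, and in PSPACE for each fixed dimension.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of correctness]
The second item and the correctness of the algorithm follow from Proposition~\ref{prop:walk} and the equivalence of (a), (b) and (d).
For the first item, the sets $Q$, $\mon{B}$ and $R$ have explicit Presburger definitions.
So does $Y$, by a finite disjunction over the sequences of $T-1$ steps.
Condition (c) at $p=(0,x)$ is then a Presburger formula in $x$, and it defines the complement of $\BWin(U,V)$.
\end{proof}

\begin{proof}[Proof of complexity]
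There are at most $2^d(|A|+1)^d$ minors, each at most $H$ in absolute value. Hence
\[\log\mu\le(2|A|+2)^d\log H\qquad\text{and}\qquad \log T=(4d)^d\log G .\]
So $\log(T+dH\|x\|)$ is at most exponential in a polynomial of the input size, and it is polynomial when $d$ is fixed.
By enumerating the families $(a_u)$, the algorithm runs in space polynomial in this logarithm and in the input size.
Savitch's theorem removes the nondeterminism.
\end{proof}

In particular, one can decide whether $\BWin(U,V)$ is $\{0\}$, whether it is $\Z^m$, and whether two games have the same such set.

A \emph{one-state automaton} over $\Sigma$ with weights in $\Z^m$ assigns a finite non-empty set $W_\sigma\subseteq\Z^m$ to each letter $\sigma$.
As in \cite{HHNP14}, it accepts an infinite word if some non-empty prefix $\sigma_1\dots\sigma_n$ satisfies $0\in W_{\sigma_1}+\dots+W_{\sigma_n}$.

\begin{corollary}\label{cor:automata}
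It is decidable whether a one-state automaton with weights in $\Z^m$ accepts all infinite words.
\end{corollary}

\begin{proof}
Let $e_\sigma$ be the unit vectors of $\Z^\Sigma$.
Take $A=\{(e_\sigma,w)\mid\sigma\in\Sigma,\ w\in W_\sigma\}$ and $B=\{(e_\sigma,0)\mid\sigma\in\Sigma\}$.
Some word is rejected if, and only if, an infinite avoiding walk starts at a point of $B$.
Proposition~\ref{prop:char} decides this.
\end{proof}

\section{The lower complexity bounds}

We introduce a class of nondeterministic programs and force a blind opponent to execute them.
We then write programs that simulate space-bounded machines.

\subsection{Programs with divisibility tests}

Fix $k\ge1$.
A \emph{register} is a tuple $(t,h)$ of $2k+1$ integer counters: a \emph{value} $t$, and \emph{reserves} $h_i^\beta$ for $0\le i<k$ and $\beta\in\{0,1\}$.
It is \emph{covered} if all its counters are nonnegative and $t\le\max(h_i^0,h_i^1)$ for every $i$.
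Let $M$ be the set of tuples $(t,h)$ for which there are $q,q_i^\beta\in\N$ with
\begin{equation}\label{eq:M}
t=q+\sum_{i<k}2^iq_i^1,\qquad q_i^0+q_i^1=q,\qquad q_i^\beta\le h_i^\beta\qquad\text{for all }i,\beta .
\end{equation}
Emptying one reserve in each pair selects a modulus in $\itv{1}{2^k}$, as the third item below shows.

\begin{lemma}\label{lem:M}\leavevmode
\begin{enumerate}
\item Elements of $M$ have nonnegative counters, and $(0,h)\in M$ for all $h\ge0$.
\item If $(t,h)$ is covered, then $(t-\tau,h)\in M$ for some $\tau\in\itv{0}{2^k}$. If $t\neq0$, we can take $\tau\ge1$.
\item Let $s=1+\sum_{i<k}2^is_i$ with $s_i\in\{0,1\}$. If $(t,h)\in M$ and $h_i^{1-s_i}=0$ for all $i$, then $s$ divides $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is immediate, and it gives the second when $t=0$.
If $t\ge1$, choose bits $s_i$ with $h_i^{s_i}\ge t$, and let $s=1+\sum_i2^is_i$.
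Write $t=qs+\tau$ with $1\le\tau\le s$ and $0\le q\le t$.
Then $q_i^{s_i}=q$ and $q_i^{1-s_i}=0$ solve \eqref{eq:M} for $(t-\tau,h)$.
In the third item, \eqref{eq:M} forces $q_i^1=s_iq$ for every $i$, so $t=qs$.
\end{proof}

A \emph{program} has finitely many locations, Boolean variables and registers, and a set of directed edges between distinct locations.
An edge carries nothing, or an \emph{update} $\inc$ or $\dec$ that adds $1$ or $-1$ to one counter, or a \emph{flip} of one Boolean variable from a specified value to the other.
An edge is \emph{available} when its source is the current location and, for a flip, the variable has the specified value.

A location may carry one \emph{test}, $\Zero(r)$ or $\Probe(r)$, where $r$ is a register.
The edges that enter such a location carry nothing.
A configuration is \emph{forbidden} in two cases:
\begin{itemize}
\item its location carries $\Zero(r)$ and the value of $r$ is not $0$;
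\item its location carries $\Probe(r)$ and the content of $r$ belongs to $M$.
\end{itemize}
In the initial configuration, all variables and counters are $0$ and the location carries no test.
A \emph{run} starts there, follows available edges, and contains no forbidden configuration.
The program is \emph{tame} if all registers are covered throughout all runs.
Its size is the number of its locations, edges, variables and counters. When there is no register, we take $k=1$.

\begin{proposition}\label{prop:compile}
Given a tame program, we can, in polynomial time, prefix it with a finite deterministic prologue on fresh variables and compute a robot game $(U,V)$ and a vector $x\neq0$ with the following properties.
The moves in $V$ stand for the edges of the extended program.
The reacher beats a schedule from $x$ by round $n$ if, and only if, its first $n$ moves do not describe a run.
\end{proposition}

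\begin{proof}
The prologue increments a binary counter on $\nu$ fresh Boolean variables until it overflows, and then enters the former initial location.
It has size $O(\nu)$, contains no test, and lasts at least $2^\nu$ steps.
We fix $\nu$ in the last of the following three steps.

\medskip\noindent\emph{Step 1: a set that detects errors.}
We encode a configuration as a vector of $\Z^D$.
There is one coordinate for each counter.
The other coordinates are the \emph{control coordinates}: one for each location and one for each value of each Boolean variable.
They are $1$ for the current location and the current values, and $0$ otherwise.
Each edge becomes the vector of its effect on this encoding.
If we add the vector of an available edge to an encoding, we get the encoding of the successor.
If the edge is not available, some control coordinate becomes $-1$, and all control coordinates lie in $\itv{-1}{2}$.

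A \emph{box} is a product of $D$ integer intervals.
We use the following boxes, in which every coordinate that is not mentioned ranges over $\itv{-1}{2^k+1}$.
\begin{itemize}
\item For each control coordinate: this coordinate is $-1$.
\item For each location with a test $\Zero(r)$: the coordinate of the location is $1$, the value of $r$ is in $\itv{1}{2^k}$, and the reserves of $r$ are $0$.
\item For each location with a test $\Probe(r)$: the coordinate of the location is $1$, and all counters of $r$ are $0$.
\end{itemize}
Let $F$ be the union of these boxes.
Let $\widehat M$ be the set of vectors whose control coordinates are $0$ and whose registers all belong to $M$.
We set $S=F+\widehat M$.

The initial configuration is not in $S$, because its control coordinates fit no box.
Now let $z$ encode the last configuration of a run, and let $b$ be the vector of an edge.
We claim that $z+b\notin S$ if, and only if, this edge extends the run.

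By tameness and Lemma~\ref{lem:M}, we have $z\in f+\widehat M$, where $f$ has the control coordinates of $z$, values in $\itv{0}{2^k}$, and reserves $0$.
If the edge is not available, then $f+b$ lies in a box of the first kind, so $z+b\in S$.

If the edge is available, then the control coordinates of $z+b$ fit no box, except the box of the new location when this location carries a test on a register $r$.
In that case the edge has changed no counter, so the registers other than $r$ decompose as above, and membership in $S$ depends on $r$ alone.
For $\Zero(r)$, the first two items of Lemma~\ref{lem:M} show that $z+b\in S$ exactly when the value of $r$ is not $0$.
For $\Probe(r)$, we have $z+b\in S$ exactly when the content of $r$ is in $M$.
This proves the claim.

\medskip\noindent\emph{Step 2: a monoid.}
Let $e_p$ be the unit vectors of $\Z^D$.
We add new coordinates, with unit vectors $e'_p$ for each old coordinate $p$, $g_{r,i}$ for each register $r$ and each $i<k$, and $e_*$.
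Vectors of $\Z^D$ are padded with zeros.
Let $\Gamma$ consist of the following vectors:
\begin{itemize}
\item for each of our boxes $\prod_p\itv{\alpha_p}{\omega_p}$, the vector $e_*+\sum_p\big(\alpha_pe_p+(\omega_p-\alpha_p)e'_p\big)$;
\item for each old coordinate $p$, the vectors $e_p-e'_p$ and $-e'_p$;
\item for each register $r=(t,h)$, the vector $e_t-\sum_{i}g_{r,i}$ and, for all $i$ and $\beta$, the vectors $e_{h_i^\beta}+\beta2^ie_t+g_{r,i}$ and $e_{h_i^\beta}$.
\end{itemize}
For $z\in\Z^D$, we have
\begin{equation}\label{eq:slice}
z+e_*\in\mon{\Gamma}\iff z\in S .
\end{equation}
Indeed, the coordinate of $e_*$ is $1$ exactly when one vector of the first kind is used, once.
The ways to cancel the coordinates $e'_p$ with vectors of the second kind then produce exactly the points of its box.
The coefficients of the vectors of the third kind play the roles of $q$, $q_i^\beta$ and $h_i^\beta-q_i^\beta$ in \eqref{eq:M}, and the coordinate $g_{r,i}$ vanishes exactly when $q_i^0+q_i^1=q$.

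Suppose that $z\in S$ and that its counters are at most $n$, where $n\ge1$.
In a decomposition of $z+e_*$, the coefficients of the second kind are at most $2^k+2$.
Those of the third kind are at most $n+1$, because boxes have no coordinate below $-1$.
So all coefficients are at most $2^{k+1}n$.

\medskip\noindent\emph{Step 3: one move per round.}
The reacher must produce such a decomposition within $n$ moves.
Let $J$ be the least integer with $2^J\ge2^{k+2}|\Gamma|$, and let $n_0=2|\Gamma|J$.
For $\gamma\in\Gamma$ and $y\in\N$, the vector $y\gamma$ is the sum of $\lfloor y/2^J\rfloor$ copies of $2^J\gamma$ and of at most $J$ vectors $2^j\gamma$ with $j<J$.
Hence $z+e_*$ is a sum of at most $n/2+|\Gamma|J$ vectors $2^j\gamma$ with $j\le J$.
This number is at most $n$ when $n\ge n_0$.

The prologue takes care of the earlier rounds.
It adds only $O(\nu)$ vectors to $\Gamma$, so we can choose $\nu$, polynomial in the size of the program, such that $2^\nu\ge n_0$.
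For each $n<n_0$, there is then exactly one run with $n$ steps.
Let $X$ be the set of vectors $z+b+e_*$, where $z$ ends one of these runs and $b$ is the vector of an edge that is not available in $z$.
The set $X$ is computable in polynomial time, and $X\subseteq\mon{\Gamma}$ by Step~1 and \eqref{eq:slice}.

Let $V$ be the set of edge vectors, let $x=z_0+e_*$ where $z_0$ encodes the initial configuration, and let
\[U=-\big(\{0\}\cup\{2^j\gamma\mid\gamma\in\Gamma,\ 0\le j\le J\}\cup X\big).\]
Consider a schedule, and let $z_n=z_0+v_1+\dots+v_n$.
If the reacher beats it in round $n$, then $z_n\in S$ by \eqref{eq:slice}, so $v_1\dots v_n$ does not describe a run.
Conversely, let $n$ be the least index such that $v_1\dots v_n$ does not describe a run.
Then $n\ge1$, $z_n\in S$, and the counters of $z_n$ are at most $n$.
If $n<n_0$, then $z_n+e_*\in X$.
If $n\ge n_0$, the count above applies.
In both cases $z_n+e_*$ is a sum of at most $n$ elements of $-U$.
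As $0\in U$, the reacher beats the schedule in round $n$.
\end{proof}

\subsection{Unbounded dimension}

We reduce from the following EXPSPACE-hard problem \cite{Lip76,Esp98}.
The input is an integer $k\ge2$ in unary and a deterministic counter machine with increments, decrements and zero tests.
Its counters start at $0$ and are promised to stay in $\itv{0}{2^{2^{k-1}}}$.
The question is whether the machine halts.

Let $N_j=2^{2^j}$, so that $N_{j+1}=N_j^2$.
We need one arithmetical fact:
\begin{equation}\label{eq:lcm}
\text{for every }t\in\itv{1}{N_{k-1}},\text{ some }s\in\itv{1}{2^k}\text{ does not divide }t .
\end{equation}
To see this, let $a=2^{k-1}\ge2$.
By Legendre's formula, every prime power that divides $\binom{2a}{a}$ is at most $2a$.
Hence $\operatorname{lcm}(1,\dots,2a)\ge\binom{2a}{a}>2^a=N_{k-1}$.

Our program has a register $r_j$ of \emph{level} $j$, with value $t_j$, for each $j\in\itv{0}{k-2}$.
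It also has a register of level $k-1$ for each counter of the machine.
A register of level $j$ is \emph{ready} if all its reserves equal $N_j$ and its value is in $\itv{0}{N_j}$.

We define two families of procedures.
In $\Rep_j(o)$, the argument $o$ is an update of a counter that belongs to a register of level at least $j$.
In $\Nonzero(r)$, the register $r=(t,h)$ has level $j$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
$\Rep_0(o)$ & apply $o$ twice\\
\hline
$\Nonzero(r)$ & choose bits $s_0,\dots,s_{k-1}$ nondeterministically\\
 & for each $i<k$, call $\Rep_j(\dec h_i^{1-s_i})$\\
 & $\Probe(r)$\\
 & for each $i<k$, call $\Rep_j(\inc h_i^{1-s_i})$\\
\hline
$\Rep_{j+1}(o)$ & $\Rep_j(\inc t_j)$\\
 & loop, with a nondeterministic choice:\\
 & \quad either $\Zero(r_j)$; return\\
 & \quad or $\Nonzero(r_j)$; $\dec t_j$; $\Rep_j(o)$\\
\hline
\end{tabular}
\end{center}

An execution that would enter a forbidden configuration is blocked and does not return.
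No procedure occurs twice on the call stack.
Each one can therefore keep its argument, its return address and its bits $s_i$ in Boolean variables of its own.
A variable is read by flipping it and flipping it back.
In this way each procedure is written once, and their total size is polynomial.

\begin{lemma}\label{lem:proc}
Let $j\in\itv{0}{k-1}$, and suppose that $r_0,\dots,r_{j-1}$ are ready and have value $0$.
\begin{enumerate}
\item All executions of $\Rep_j(o)$ are finite, and at least one returns.
Each of them keeps $r_0,\dots,r_{j-1}$ covered, and its only effect on the other registers is to apply $o$ at most $N_j$ times.
If it returns, it has applied $o$ exactly $N_j$ times and has restored $r_0,\dots,r_{j-1}$.
\item Let $r$ be a ready register of level $j$.
All executions of $\Nonzero(r)$ are finite, keep $r,r_0,\dots,r_{j-1}$ covered, and change no other register.
Those that return restore all counters.
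Some execution returns if, and only if, the value of $r$ is not $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is clear for $j=0$.

We show that the first item for $j$ implies the second for $j$.
During $\Nonzero(r)$, the value $t$ does not change, each $h_i^{s_i}$ stays equal to $N_j\ge t$, and each $h_i^{1-s_i}$ stays in $\itv{0}{N_j}$.
So $r$ remains covered.
The reserves $h_i^{1-s_i}$ are $0$ at the probe, and they are back at $N_j$ on return.
If $t=0$, then the content of $r$ at the probe is in $M$, whichever bits were chosen, and the execution is blocked.
If $t\neq0$, then \eqref{eq:lcm} gives bits such that $s=1+\sum_i2^is_i$ does not divide $t$.
With these bits the probe is passed, by the third item of Lemma~\ref{lem:M}.
The remaining assertions follow from the first item.

We show that both items for $j$ imply the first for $j+1$.
The first call keeps $t_j$ in $\itv{0}{N_j}$ and, if it returns, leaves $t_j=N_j$.
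In the loop, the first branch can be passed exactly when $t_j=0$, and the second exactly when $t_j\neq0$.
Thus $r_j$ is ready at the start of each iteration, and the second branch is passed at most $N_j$ times.
It is completed exactly $N_j$ times in an execution that returns, and such an execution exists.
Each pass applies $o$ at most $N_j$ times, and exactly $N_j$ times if it is completed.
We conclude with $N_j^2=N_{j+1}$.
\end{proof}

\begin{theorem}\label{thm:expspace}
The blind opponent problem is EXPSPACE-complete when the dimension is part of the input.
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}.
For the lower bound, our program starts with an \emph{initialisation}.
For $j=0,\dots,k-1$ in this order, it calls $\Rep_j(\inc h_i^\beta)$ on every reserve of every register of level $j$.
A register that is not yet ready has value $0$ and nonnegative reserves, so it is covered.
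At the end, all registers are ready and have value $0$.

The program then follows the machine.
Increments and decrements act on the values of the registers of level $k-1$.
A zero test on $r$ becomes a nondeterministic choice between $\Zero(r)$ and $\Nonzero(r)$, each followed by the matching branch.
The halting state becomes a location without outgoing edges.

By Lemma~\ref{lem:proc} and the promise on the machine, the program is tame.
Moreover, each instruction of the machine can be simulated, all attempts to simulate it are finite, and those that succeed have the correct effect.
So the program has an infinite run if, and only if, the machine does not halt.
By Proposition~\ref{prop:compile}, the safe schedules of the associated game are the infinite runs.
Hence $x\in\BWin(U,V)$ if, and only if, the machine halts.
\end{proof}

\subsection{The integer line}

When only exponentially many rounds matter, the coordinates can be stored as digits of one integer, as in the reductions of \cite{AR13}.
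We use the leading digit as a clock, which ends the reacher's chances before a carry can occur.

\begin{theorem}\label{thm:pspace}
For every fixed $m\ge1$, the blind opponent problem in dimension $m$ is PSPACE-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, and since we can pad vectors with zeros, it is enough to prove hardness on the line.
It is PSPACE-hard to decide whether a deterministic linear bounded automaton halts on a given word.
We simulate it by a program that keeps the tape in Boolean variables.
This program has no register, so it is tame.

Let $(U,V)$ and $x$ be given by Proposition~\ref{prop:compile}, and let $m'$ be their dimension.
Let $\Theta=2^\theta$, with $\theta$ polynomial, be at least the number of configurations of the extended program.
If the automaton does not halt, some schedule is safe.
If it halts, no run repeats a configuration, so the reacher beats every schedule by round $\Theta$.

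Let $K$ bound the norms of $x$ and of all moves, let $\Lambda=(2\Theta+3)K+1$, and define $\pi(z)=\sum_{i=0}^{m'-1}z_i\Lambda^i$.
If $\|z\|<\Lambda$, then $|\pi(z)|<\Lambda^{m'}$, and $\pi(z)=0$ only for $z=0$.
Consider the game on the line given by
\[x'=\pi(x)+\Theta\Lambda^{m'},\qquad V'=\pi(V),\qquad U'=\{\pi(u)-2^j\Lambda^{m'}\mid u\in U,\ 0\le j\le\theta\}.\]
After $n\le\Theta+1$ rounds, its counter is $\pi(z)+(\Theta-y)\Lambda^{m'}$.
Here $z$ is the vector reached with the corresponding moves of $(U,V)$, and $y$ is the sum of the $n$ powers of two chosen by the reacher.
As $\|z\|\le(2n+1)K<\Lambda$, the counter is $0$ if, and only if, $z=0$ and $y=\Theta$.

For every $n\in\itv{1}{\Theta}$, repeated halving writes $\Theta$ as a sum of exactly $n$ powers of two, so the reacher can obtain $y=\Theta$.
After round $\Theta+1$ we have $y>\Theta$, and the counter is negative.
It stays negative, because $u'+v'<0$ for all $u'\in U'$ and $v'\in V'$.
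Finally, neither $x$ nor $x'$ is zero.

Therefore the reacher beats $\pi(v_1)\pi(v_2)\dots$ from $x'$ if, and only if, he beats $v_1v_2\dots$ from $x$ by round $\Theta$.
So $x'\in\BWin(U',V')$ exactly when the automaton halts.
\end{proof}

\subsection{The amount of lookahead}

\begin{theorem}\label{thm:lookahead}\leavevmode
\begin{enumerate}
\item If the reacher wins an instance of size $\sigma$ with some lookahead, then he wins it with lookahead $2^{2^{\mathrm{poly}(\sigma)}}$. In each fixed dimension, lookahead $2^{\mathrm{poly}(\sigma)}$ is enough.
\item For every $a\ge2$, there is an instance on the line, of size $O(\log a)$, that he wins with some lookahead but with none below $a-2$.
\item For every $k\ge2$, there is an instance of size $\mathrm{poly}(k)$ that he wins with some lookahead, and for which every winning lookahead $\lambda$ satisfies $\lambda+1\ge2^{2^{k-1}-\mathrm{poly}(k)}$.
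\end{enumerate}
\end{theorem}

\begin{proof}
The first item follows from Proposition~\ref{prop:look}, Theorem~\ref{thm:upper} and the estimates of $T$ in its proof.

For the second item, take $U=\{-1,0\}$, $V=\{-1,-a\}$ and $x=a^2$.
Given a schedule, let $n$ be the last index with $x+v_1+\dots+v_n\ge0$.
This sum is less than $a$, and $n\ge a$, so the reacher beats the schedule in round $n$.
By Proposition~\ref{prop:look}, he wins with some lookahead.

Now fix a strategy with lookahead $\lambda<a-2$. We build a schedule that defeats it.
Once $v_1,\dots,v_{n-1}$ are chosen, at most $\lambda+1$ of the moves $u_1,\dots,u_n$ are undetermined.
So the counter after round $n$ will lie in $v_n+I$, for an interval $I$ of $\lambda+2<a$ integers that is already known.
This interval cannot contain both $1$ and $a$, so we can choose $v_n$ such that $0\notin v_n+I$.

For the third item, use a single register of level $k-1$, with value $t$.
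Consider the program that performs the initialisation, calls $\Rep_{k-1}(\inc t)$, calls $\Rep_{k-1}(\dec t)$, and stops.
It is tame and has no infinite run.
So the reacher wins the game of Proposition~\ref{prop:compile} with some lookahead $\lambda$. Fix such a winning strategy.

Let $v_1\dots v_{n_2}$ describe a run that reaches the end of the program, and let $n_1<n_2$ be a time at which $t=N_{k-1}$.
Let $b$ be the last edge of the prologue.
For $i=1,2$, consider the schedule $w_i=v_1\dots v_{n_i}b^\omega$.
It cannot be beaten by round $n_i$.
From round $n_i+2$ on, the moves of the schedule have brought the coordinate of the source of $b$ below $-1$, which is impossible in $S$.
So the strategy must win against $w_i$ exactly in round $n_i+1$.

Because of the coordinate of $e_*$, exactly one reacher move in a winning play is the negative of a box vector or of an element of $X$.
This move subtracts at least $-1$ from $t$.
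Every other move subtracts a nonnegative amount.
Against $w_2$ the reacher subtracts $0$ from $t$ in total, so every prefix of his moves subtracts at most $1$.
Against $w_1$ he subtracts $N_{k-1}$ in total.

His moves in the rounds up to $n_1-\lambda$ are the same against both schedules.
Hence at most $\lambda+1$ moves subtract together at least $N_{k-1}-1$.
The moves have norm at most $2^{\mathrm{poly}(k)}$, and the bound follows.
\end{proof}

\section{Conclusion and perspectives}

On the integer line, the complexity of robot games rises in two stages: from NP to PSPACE when the opponent gets a choice of moves, and from PSPACE to EXPTIME when he can also react.
Against a blind opponent, the whole winning set is computable in every dimension, and the decision problem is EXPSPACE-complete.

Our reductions use one opponent move for each edge of a program, and we leave open the complexity for an opponent with two moves.
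Also, the lookahead that we give to the reacher grows linearly with the norm of the initial vector.
We do not know whether, for a given game in dimension two or more, a single lookahead always serves all of $\BWin(U,V)$.

\end{document}
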